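# The Rounds-versus-Bits Trade-off for Pointer Chasing Is an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic pointer chasing through $k$ tables of $m$ entries, in $1\le d<k$ rounds, is known to cost exactly $(k-d)m+d$ reads of whole entries. We ask how many *bits* must be read. For $m$ a power of two we show that the answer, up to absolute constant factors, is
$$(k-d)\,m\,\log^{(\rho)}m+d\log m,\qquad \rho=\frac{k-1}{k-d},$$
where $\log^{(\rho)}$ is the iterated logarithm, truncated below at $1$ and interpolated linearly in $\rho$. For $d>k/2$ and large $m$ the formula is accurate to within $10(k-d)m$. In particular, for fixed $k$, a vanishing fraction of the input suffices exactly when $d>k/2$. For fixed $k$, bounded-error randomisation saves at most a constant factor. The deterministic lower bound uses an adversary that answers from a permutation which scatters all large subcubes.

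## 1. Introduction

An algorithm that follows pointers in too few rounds must read entries that later prove irrelevant. Huseynzade [1] counted them exactly: each round removed must be replaced by a whole table's worth of reads. That count treats a pointer as indivisible.

A pointer, however, is a string of bits, and part of an address is already useful. Its first bit rules out half of the next table. An algorithm that pays by the bit may therefore prefer a short look at many entries to a complete look at a few. *What does a removed round cost when pointers may be read in part?* Equivalently, what is the trade-off for pointer chasing as a Boolean function?

**The problem.** The input consists of $k$ tables, each holding $m=2^b$ pointers of $b$ bits. We start at entry $0$ of the first table, follow one pointer per table, and accept if the last pointer is non-zero. This is the language $L_k$ of [1]. Let $\mathrm{bits}_d(L_k)$ be the least worst-case number of bits read by a deterministic algorithm that decides it in $d$ rounds.

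**The result.** The price of a removed round depends on how many others are removed. If one round is removed for every $\rho$ tables, each costs about $m\log^{(\rho)}m$ bits (Theorem 4.1). For $k=7$ and $m\to\infty$ the two measures compare as follows.

| rounds | whole entries [1] | bits |
|---|---|---|
| 7 | $7$ | $7\log m$ |
| 6 | $m+6$ | $m\log^{(6)}m+O(m)$ |
| 5 | $2m+5$ | $2m\log\log\log m+O(m)$ |
| 4 | $3m+4$ | $3m\log\log m+O(m)$ |
| 3 | $4m+3$ | $\Theta(m\log m)$ |

The upper bound cuts the tables into $k-d$ blocks and saves one round in each, using the growing-prefix technique of Damm, Jukna and Sgall [3]. Our main work is the lower bound. The identity adversary of [1] can be defeated in two rounds by reading prefixes. We replace the identity by a permutation under which a lightly read pointer can usually be steered, in two steps, to almost any column. Whenever the strategy forces the adversary past a table, it has either read many bits of one table or paid for a tower of growing partial reads.

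**Contributions.**

1. The deterministic cost up to absolute constants, for all $1\le d<k$ and all powers of two $m$.
2. The cost up to $10m$ bits per removed round, for $d>k/2$ and large $m$. We also show that the formula does not keep this precision for all $d\le k/2$.
3. A bounded-error lower bound of the same order, for every fixed $k$ and every $1\le d<k$.

**Scope.** Iterated logarithms are known to govern the loss of a single round in the communication complexity of pointer chasing [3, 4]. What is new here is the whole curve in the query model, uniformly in $k$, with its leading constant above $k/2$. For $d\le k/2$ we determine only the order of growth. The constants are not optimised, and the threshold for "large $m$" is very large. The proofs have not been machine-checked.

**Organisation.** Sections 2 and 3 give the definitions and Section 4 the results. Sections 5 and 6 prove the deterministic bounds, and Section 7 the randomised one. Sections 8 and 9 discuss related work and open directions. Appendix A concerns the leading constant below $k/2$.

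## 2. The model

A *probe* returns one bit of the input. A *strategy of depth $d$* submits $d$ batches of probes, each determined by the answers to earlier batches, and then outputs a verdict. Batches may be empty. Its *cost* is the largest total number of probes it makes on any input. We write $\mathrm{bits}_d(L)$ for the least cost of a strategy of depth $d$ that decides $L$.

A *randomised strategy* of depth $d$ and cost at most $B$ is a distribution over such strategies, each of cost at most $B$. It must be correct with probability at least $2/3$ on every input.

## 3. The problem: pointer chasing in binary

Logarithms are to base $2$. Let $m=2^b$ with $b\ge1$, and identify $[m]=\{0,\dots,m-1\}$ with $\{0,1\}^b$. An input $x$ gives a value $x(j,a)\in[m]$ to each *cell* $(j,a)$, where $0\le j<k$ is its *table* and $a\in[m]$ its *column*. It has $N=kmb$ bits.

**Definition 3.1.** The *chain* of $x$ is given by $a_0=0$ and $a_{j+1}=x(j,a_j)$, and the cells $(j,a_j)$ are its *chain cells*. The input is in $L_k$ if $x(k-1,a_{k-1})\ne0$.

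**Definition 3.2.** Let $\Lambda(0)=m$ and $\Lambda(n+1)=\max\{1,\log\Lambda(n)\}$, and extend $\Lambda$ linearly between consecutive integers. This is the function written $\log^{(\rho)}m$ above.

The function $y-\max\{1,\log y\}$ is non-negative and non-decreasing for $y\ge1$, so $\Lambda$ is non-increasing and convex. Each iteration either reaches $1$ or subtracts at least $1$. Since $\Lambda(1)=b$, we have $\Lambda(y)=1$ for $y\ge b$.

For $1\le d<k$ we write throughout
$$q=k-d,\qquad \rho=\frac{k-1}{q},\qquad F=q\,m\,\Lambda(\rho)+db .$$
Note that $\rho\ge2$ if and only if $d>k/2$.

## 4. Results

**Theorem 4.1 (Trade-off).** *There are absolute constants $\kappa>0$ and $b_0$ such that the following hold for all $1\le d<k$ and $m=2^b$.*

1. $\kappa F\le \mathrm{bits}_d(L_k)\le 8F$.
2. *If $d>k/2$ and $b\ge b_0$, then* $|\mathrm{bits}_d(L_k)-F|\le10\,qm$.

For $d\ge k$ the cost is exactly $kb$, by following the chain and by Lemma 6.2.

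**Corollary 4.2.** *Fix $1\le d<k$ and let $m\to\infty$ through powers of two.*

1. $\mathrm{bits}_d(L_k)=o(N)$ *if $d>k/2$, and* $\mathrm{bits}_d(L_k)=\Theta(N)$ *otherwise.*
2. *If $\rho\ge2$ is an integer, then* $\mathrm{bits}_d(L_k)=(k-d)\,m\log^{(\rho)}m+O(m)$.

*Proof.* If $\rho\ge2$ then $\Lambda(\rho)\le\Lambda(2)=o(b)$. If $\rho<2$ then $\Lambda(\rho)\ge(2-\rho)b$. Both parts now follow from Theorem 4.1. ∎

**Theorem 4.3 (Randomised strategies).** *For every $k$, every $1\le d<k$ and every $m=2^b$ sufficiently large in terms of $k$, a randomised strategy of depth $d$ for $L_k$ has cost at least $m\Lambda(\lfloor\rho\rfloor)/(40000k^5)$.*

Since $F\le km\Lambda(\lfloor\rho\rfloor)+kb$, the randomised cost is $\Theta(F)$ for fixed $k$.

**Remark 4.4.** The hypothesis $d>k/2$ in Theorem 4.1(2) cannot be dropped. Appendix A gives fixed $k$ and $d\le k/2$ with $\limsup_{m\to\infty}\mathrm{bits}_d(L_k)/F<1$.

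## 5. The upper bound

**Proposition 5.1.** *For $1\le d<k$,* $\mathrm{bits}_d(L_k)\le F+7qm$.

*Proof.* Divide tables $1,\dots,k-1$ into $q$ consecutive blocks of lengths $\lfloor\rho\rfloor$ or $\lceil\rho\rceil$. For a block consisting of tables $u+1,\dots,u+n$, put
$$s_i=\min\{b,\ \lceil\Lambda(n+1-i)\rceil+i\}\qquad(1\le i\le n).$$
Then $s_n=b$ and $s_1\le\Lambda(n)+2$.

Round 1 reads all of cell $(0,0)$ and, for each block, the first $s_1$ bits of every cell in its first table. The blocks are then handled in order, a block of length $n$ taking $n-1$ rounds.

Before the $i$-th round of a block, the strategy knows $a_{u+i}$ and the first $s_i$ bits of the value of the cell $(u+i,a_{u+i})$. In that round it reads

- the remaining bits of this cell, and
- the first $s_{i+1}$ bits of each of the $m2^{-s_i}$ cells of table $u+i+1$ whose column has the known prefix.

This gives it the corresponding knowledge for $i+1$. Since $s_n=b$, after $n-1$ rounds it knows the pointer that leaves the block. The depth is $1+(k-1)-q=d$.

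If $s_i=b$, the $i$-th round of the block costs at most $b$. Otherwise $2^{s_i}\ge2^i\Lambda(n-i)$, and it costs at most
$$b+m\,\frac{\Lambda(n-i)+i+2}{2^i\Lambda(n-i)}\le b+m\,\frac{i+3}{2^i}.$$
As $\sum_{i\ge1}(i+3)2^{-i}=5$, the block costs at most $m(\Lambda(n)+7)+(n-1)b$, including its share of round 1. The values $\Lambda(n)$ of the blocks sum to $q\Lambda(\rho)$. Adding $b$ for cell $(0,0)$ gives the bound. ∎

## 6. The lower bound

**Proposition 6.1.** *There is an absolute constant $b_0$ such that, for $b\ge b_0$ and $1\le d<k$,*

- (a) $\mathrm{bits}_d(L_k)\ge qm\,\big(\Lambda(\max\{\rho,2\})-9\big)$;
- (b) $\mathrm{bits}_d(L_k)\ge (k-2d+1)\,mb/20000$.

We also need two simple bounds.

**Lemma 6.2.** *For all $b$ and $d\ge1$,* $\mathrm{bits}_d(L_k)\ge\max\{kb,\ (k-d)m\}$.

*Proof.* The input $x(j,a)=a$ is rejected, and flipping any of the $kb$ bits of its chain cells makes it accepted. All these bits must therefore be probed. For the second bound, replace each probe by a read of the cell containing it. By the main theorem of [1], deciding $L_k$ in $d\le k$ rounds takes $(k-d)m+d$ cell reads in the worst case. ∎

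### 6.1 Why the identity adversary fails

Suppose that the first round is answered by $x(j,a)=a$ in all tables $j\ge1$, as in [1]. A strategy reads cell $(0,0)$ and the first $\lceil\log b\rceil$ bits of every cell. It sees that each table preserves this prefix, so the chain is confined to at most $m/b$ known columns. It reads those columns completely in round 2. Thus two rounds and $O(km\log\log m)$ probes suffice against this adversary, for every $k$. We need tables under which partial information about one address says little about the next.

### 6.2 A permutation that scatters cubes

From here to the end of the proof of Proposition 6.1, $b$ exceeds a sufficiently large absolute constant.

Put $\gamma=1/100$. A *cube* of codimension $s$ is a subset of $[m]$ obtained by fixing $s$ bits. It is *wide* if $s\le\gamma b$. A wide cube has at least $m^{0.99}$ elements. There are at most $2^{(H(\gamma)+\gamma)b}\le m^{0.1}$ wide cubes, where $H$ is the binary entropy. Call a set *simple* if it has the form $U\setminus U'$, where $U$ and $U'$ are possibly empty unions of wide cubes.

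**Lemma 6.3.** *There is a permutation $\pi$ of $[m]$ such that, for all simple $A$ and $B$,*
$$\Big|\,|A\cap\pi^{-1}(B)|-\frac{|A||B|}{m}\Big|\le m^{0.6}.$$

*Proof.* Choose $\pi$ uniformly. By Hoeffding's inequality [10], the number of marked elements among $n$ samples drawn without replacement deviates from its mean by more than $y$ with probability at most $2e^{-2y^2/n}$. A given pair therefore fails with probability at most $2e^{-2m^{0.2}}$. There are at most $16^{m^{0.1}}$ pairs, so some $\pi$ works for all of them. ∎

Fix such a $\pi$. Fix also $\varepsilon\in\{b^{-1/3},1/10\}$, so that $\varepsilon\le1/10$, and put $\theta=\gamma\varepsilon^2b$. We add two imaginary tables $k$ and $k+1$, which are never probed.

At any moment, let $I(j,a)$ be the set of probed positions of cell $(j,a)$. The following notions depend only on these sets and on $\pi$.

- The *load* of table $j$ is $c_j=\frac1m\sum_a|I(j,a)|$. The table is *cheap* if $c_j\le\theta$.
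- $K(j,a)$ is the cube of strings that agree with $\pi(a)$ on $I(j,a)$. It always contains $\pi(a)$.
- A cell is *light* if $|I(j,a)|\le\gamma b$, that is, if its cube is wide.
- For a wide cube $A$, let $R_j(A)$ be the union of the cubes $K(j,a)$ over the light cells $(j,a)$ with $a\in A$. We call $A$ *open in table $j$* if $|R_j(A)|\ge(1-\varepsilon)m$.
- A cell $(j,v)$ is *good* if it is light and $K(j,v)$ is open in table $j+1$.

A good cell is one from which the chain can still be sent almost anywhere in two steps. A strategy can close a small cube cheaply by reading all its cells. The next lemma shows that it cannot cheaply cover much of a table with closed cubes, however they overlap.

**Lemma 6.4.** *If table $j$ is cheap, the union $W$ of the wide cubes that are not open in table $j$ has size at most $2\varepsilon m$.*

*Proof.* List these cubes as $A_1,\dots,A_n$, where $n\le m^{0.1}$. Put
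$$P_i=A_i\setminus(A_1\cup\dots\cup A_{i-1}),\qquad B_i=[m]\setminus R_j(A_i).$$
These sets are simple, the $P_i$ partition $W$, and $|B_i|>\varepsilon m$.

If $a\in P_i$ and $\pi(a)\in B_i$, then $(j,a)$ is not light, since otherwise $\pi(a)\in K(j,a)\subseteq R_j(A_i)$. A cheap table has at most $\varepsilon^2m$ cells that are not light. Lemma 6.3 gives
$$\varepsilon^2m\ge\sum_i|P_i\cap\pi^{-1}(B_i)|\ge\varepsilon|W|-m^{0.7}.$$
The claim follows because $m^{0.7}\le\varepsilon^2m$. ∎

**Lemma 6.5 (Finding a good cell).** *Suppose table $j+1$ is cheap.*

- (a) *If table $j$ is cheap and $S\subseteq[m]$ has size at least $(1-\varepsilon)m$, there is $v\in S$ with $(j,v)$ good and $|I(j,v)|\le(1+5\varepsilon)c_j$.*
- (b) *If $A$ is a wide cube of codimension $s$ and $2^{s+1}c_j\le\gamma b$, there is $v\in A$ with $(j,v)$ good and $|I(j,v)|\le2^{s+1}c_j$.*

*Proof.* Let $W$ be the set of Lemma 6.4 for table $j+1$. A light cell $(j,v)$ with $\pi(v)\notin W$ is good, because its cube is wide and contains $\pi(v)$.

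In (a), at least $(1-3\varepsilon)m$ columns of $S$ lie outside $\pi^{-1}(W)$. The least probed of them has at most $c_j/(1-3\varepsilon)\le(1+5\varepsilon)c_j\le\gamma b$ probed bits.

In (b), Lemma 6.3 gives $|A\cap\pi^{-1}(W)|\le2\varepsilon|A|+m^{0.6}\le|A|/2$. At least $m2^{-s-1}$ columns of $A$ remain, and the least probed of them has at most $2^{s+1}c_j\le\gamma b$ probed bits. ∎

### 6.3 The scattering adversary

As in [1], the adversary holds a complete input $x$ and a *frontier* $(t,v)$. Initially the frontier is $(0,0)$, tables $0,\dots,k-2$ equal $\pi$, and the last table is zero.

When a batch arrives, the adversary first adds it to the sets $I(j,a)$. A superscript minus refers to the sets before this update; everything else refers to the updated sets. If $t<k$, it then moves the frontier to a cell $(t',v')$ in one of three ways.

1. **Entry**, in the first round. Let $t'$ be the least $j\ge1$ such that tables $j$ and $j+1$ are cheap. Choose $v'$ by Lemma 6.5(a) with $S=[m]$. Set $x(0,0):=\pi^{-(t'-1)}(v')$.

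In later rounds, write $A=K^-(t,v)$ and $s=|I^-(t,v)|$.

2. **Step**, if table $t+2$ is cheap and $2^{s+1}c_{t+1}\le\gamma b$. Let $t'=t+1$ and choose $v'\in A$ by Lemma 6.5(b). Set $x(t,v):=v'$.
3. **Jump**, otherwise. Let $t'$ be the least $j\ge t+2$ such that tables $j$ and $j+1$ are cheap. Choose $v'$ by Lemma 6.5(a) with $S=\pi^{t'-t-2}(R^-_{t+1}(A))$. Put $z=\pi^{-(t'-t-2)}(v')$ and choose $a\in A$ with $z\in K^-(t+1,a)$. Set $x(t,v):=a$ and $x(t+1,a):=z$.

The imaginary tables have load zero, so the move from $t=k-1$ is a step, and always $t'\le k$. If $t'=k$, the assignments to $x$ are omitted and the frontier never moves again.

The last table has its own rule, applied in every round. If $a$ is odd and the batch completes the probing of cell $(k-1,a)$, one of the newly probed bits of that cell is set to $1$. Finally, the batch is answered from the current $x$.

**Lemma 6.6 (Invariants).** *The moves are well defined, and after every round:*

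- (a) *all answers given so far agree with $x$;*
- (b) *if $t<k$, then $a_t=v$, the cell $(t,v)$ is good, and every table $j$ with $t\le j\le k-2$ equals $\pi$;*
- (c) *$x(k-1,a)\ne0$ exactly when $a$ is odd and the cell has been completely probed.*

*Proof.* We use induction on the rounds. After the first round, (b) shows that $A$ is wide and $|R^-_{t+1}(A)|\ge(1-\varepsilon)m$. As $\pi$ preserves sizes, Lemma 6.5 applies in every move, and the new frontier is good.

The entry changes $x$ before any answer has been given. A step or jump with $t'<k$ changes cells only in tables $j$ with $t\le j<t'$. These tables equal $\pi$, and each new value lies in the cube $K^-$ of its cell. So no previously probed bit changes. The rule for the last table also changes only bits not probed in earlier rounds. This proves (a), and (c) is immediate from that rule.

The assignments, followed by the unchanged copies of $\pi$, lead the chain to $(t',v')$. The move alters no table from $t'$ onwards. This proves (b). ∎

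By (a), the run against the adversary is also the run of the strategy on the final input $x$.

**Lemma 6.7.** *If $t<k$ after round $d$, the strategy errs on some input.*

*Proof.* It suffices to obtain both an accepted and a rejected input by changing unprobed bits of $x$. By Lemma 6.6(c), a light cell of the last table holds $0$ and can be made non-zero.

If $t=k-1$, the frontier is such a cell. If $t=k-2$, the open cube $K(t,v)$ contains the column of such a cell, and we can send the chain there.

If $t\le k-3$, changing two cells as in a jump sends the chain to any column of $R_{t+1}(K(t,v))$ in table $t+2$. The following copies of $\pi$ carry these to more than $m/2$ columns of the last table, among them an even one and an odd one. The even cell holds $0$. The odd cell is non-zero or has an unprobed bit. ∎

### 6.4 Paying for skipped tables

Run a correct strategy of depth $d$ against the adversary. By Lemma 6.7 the frontier reaches table $k$ in at most $d$ moves, so it skips at least $q$ of the tables $1,\dots,k-1$. Let $j_1<\dots<j_q$ be the first $q$ skipped tables, and put $j_0=0$. The intervals $\{j_{i-1}+1,\dots,j_i\}$ are the *blocks* of the run. Their average length is at most $\rho$.

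Let $\bar c_j$ be the final load of table $j$, so that the cost is at least $m\sum_j\bar c_j$. Call table $j$ *expensive* if $\bar c_j>\theta$. A block ending at $j$ is *forced* if table $j$ or table $j+1$ is expensive.

**Lemma 6.8.** *A block that is not forced has length $n\ge2$. If $\varepsilon=b^{-1/3}$, the final loads of its tables sum to at least $\Lambda(n)-9$.*

*Proof.* Let the block be $u+1,\dots,u+n$, and put $w_i=\bar c_{u+i}$. Tables $u+n$ and $u+n+1$ were cheap throughout the run. By the minimality of $t'$ in entries and jumps, table $u+n$ can only have been skipped by a jump from $t=u+n-1\ge1$. Hence $n\ge2$, and this jump occurred because the inequality required for a step failed.

Now let $\varepsilon=b^{-1/3}$. The frontier reached table $u+1$ by the entry or a jump, and tables $u+2,\dots,u+n-1$ by steps. Let $s_i$ be the number of probed bits of the frontier cell just after it reached table $u+i$. Loads only grow, and $5\varepsilon\theta\le1$. Lemma 6.5 and the failed step therefore give
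$$s_1\le w_1+1,\qquad s_{i+1}\le2^{s_i+1}w_{i+1}\quad(1\le i\le n-2),\qquad \gamma b<2^{s_{n-1}+1}w_n .$$

For $1\le i\le n-1$ put $z_i=8+w_{i+1}+\dots+w_n$ and $y_i=s_i+z_i$. The last inequality gives
$$b<200\,w_n2^{s_{n-1}}\le2^{y_{n-1}},$$
so $y_{n-1}\ge\Lambda(2)$. For $i\le n-2$,
$$y_{i+1}\le2^{s_i}(2w_{i+1}+z_{i+1})\le2^{s_i}\cdot2z_i\le2^{y_i}.$$
Since every $y_i\ge1$, downward induction gives $y_i\ge\Lambda(n+1-i)$. Thus $\Lambda(n)\le y_1\le w_1+\dots+w_n+9$. ∎

*Proof of Proposition 6.1.* (a) Take $\varepsilon=b^{-1/3}$, so that $\theta=b^{1/3}/100\ge8\Lambda(2)$. Let $\rho'=\max\{\rho,2\}$, and let $\ell$ be the affine function that agrees with $\Lambda$ at $\lfloor\rho'\rfloor$ and $\lfloor\rho'\rfloor+1$. It is non-increasing, and $\ell\le\Lambda$ by convexity. Its slope has absolute value at most $\Lambda(2)$. Hence $\ell(n)\le2\Lambda(2)\le\theta/4$ for all $n\ge1$.

Distribute the loads among the blocks as follows. Each table $j$ gives $\min\{\bar c_j,\theta/2\}$ to the block containing it, if there is one. An expensive table $j$ gives a further $\theta/4$ to each block ending at $j-1$ or at $j$. No table gives more than its load.

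A forced block of length $n$ receives at least $\theta/4\ge\ell(n)$. By Lemma 6.8, any other block of length $n$ receives at least $\min\{\theta/2,\Lambda(n)-9\}\ge\ell(n)-9$. The average length is at most $\rho'$, so
$$\sum_j\bar c_j\ge q(\ell(\rho')-9)=q(\Lambda(\rho')-9).$$

(b) Take $\varepsilon=1/10$, so that $\theta=b/10^4$. The $q$ block lengths sum to at most $k-1$, so at least $2q-(k-1)=k-2d+1$ blocks have length one. These are forced, by Lemma 6.8. An expensive table forces at most two blocks and accounts for more than $\theta m$ probes. ∎

*Proof of Theorem 4.1.* Both upper bounds follow from Proposition 5.1, since $qm\le F$. Write $Z=\mathrm{bits}_d(L_k)$. By Lemma 6.2, $Z\ge qm$ and $Z\ge db$.

For part 1, if $b<b_0$ then $F\le b_0qm+db\le(b_0+1)Z$. Otherwise Proposition 6.1(a) gives $qm\Lambda(\max\{\rho,2\})\le10Z$, which settles the case $\rho\ge2$. If $\rho<2$, then
$$q\Lambda(\rho)=(k-2d+1)b+(d-1)\Lambda(2)$$
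and $d-1<q$. The two parts of Proposition 6.1 now give $F\le(20000+10+1)Z$.

For part 2, if $db\le qm$ then Proposition 6.1(a) gives $Z\ge F-10qm$. If $db>qm$, then $\rho\ge d/q>m/b\ge b$. In that case $\Lambda(\rho)=1$ and $Z\ge db=F-qm$. ∎

## 7. Randomised strategies

For fixed $k$, random tables can replace the adversary, and the frontier can move on a fixed schedule. We keep the terms *wide* and *light*, with $\gamma=1/100$.

Choose all cells independently. Cells of tables $0,\dots,k-2$ are uniform. A cell of the last table is $0$ with probability $1/2$, and otherwise has a single $1$ in a uniform position.

Fix a deterministic strategy. Let $\mathcal F_{i,t}$ denote the answers of its first $i$ rounds together with $a_0,\dots,a_t$. This information determines the batch of round $i+1$. Conditioning on it fixes a set of input bits. So the cells remain independent, and each cell of tables $t,\dots,k-2$ is uniform on the cube consistent with its probed bits.

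**Lemma 7.1.** *Fix $i,t,j$ with $t+2\le j\le k-1$. Let $E$ be the event that the chain cells of tables $t$ and $t+1$ are light after round $i$. If $Y\subseteq[m]$ is determined by $\mathcal F_{i,t}$ and always has size at most $\delta m$, then*
$$\Pr[E\text{ and }a_j\in Y]\le\sqrt{k\delta}+m^{-0.39}.$$

*Proof.* Reveal the answers to the distinct probes of the first $i$ rounds one at a time. Let $C(a)$ be the cube given by the first $\lfloor\gamma b\rfloor$ bits revealed in cell $(t+1,a)$, or by all its revealed bits if there are fewer. Put
$$M_a(z)=\frac{m\,\mathbf 1[z\in C(a)]}{|C(a)|}.$$
Each new bit of table $t+1$ is a fair coin. For fixed $z$, therefore, $M_a(z)$ is a martingale that starts at $1$ and stays in $[0,m^{0.01}]$. Its final variance is at most $m^{0.01}$. No answer changes two of these martingales, so their final values are uncorrelated.

For a wide cube $A$ put $\nu_A(z)=\frac1{m|A|}\sum_{a\in A}M_a(z)$. Then $\mathbb E(m\nu_A(z)-1)^2\le m^{-0.98}$. Summing over the wide cubes, we see that
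$$\Delta=\max_A\sum_z|\nu_A(z)-1/m|\quad\text{satisfies}\quad\mathbb E\Delta\le m^{0.1}m^{-0.49}=m^{-0.39}.$$

Condition on $\mathcal F_{i,t}$, and suppose that $(t,a_t)$ is light, with cube $A$ of possible values. The probability that $(t+1,a_{t+1})$ is light and $a_{t+2}=z$ is then at most $\nu_A(z)$. Let $f$ be the composition of tables $t+2,\dots,j-1$, or the identity if $j=t+2$. It is conditionally independent of tables $t$ and $t+1$. Removing the conditioning gives
$$\Pr[E\text{ and }a_j\in Y]\le\mathbb E\Delta+\mathbb E|f^{-1}(Y)|/m .$$

Two distinct columns collide under $f$ with probability at most $(k-1)/m$, so $\mathbb E\sum_y|f^{-1}(y)|^2\le km$. By Cauchy–Schwarz, $|f^{-1}(Y)|^2\le\delta m\sum_y|f^{-1}(y)|^2$ for every outcome. Hence $\mathbb E|f^{-1}(Y)|\le m\sqrt{k\delta}$. ∎

*Proof of Theorem 4.3.* Put $r=\lfloor\rho\rfloor$, $D=400k^5$ and $\lambda=\gamma\Lambda(r)/D$. By averaging, it suffices to show that every deterministic strategy of depth $d$ and cost at most $\lambda m$ errs with probability greater than $1/3$ on our distribution. Take $m$ so large that $\Lambda(k)>1$ and $k^2m^{-0.39}\le1/20$.

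*The thresholds.* Define $\sigma_0=0$ and $\sigma_h=D\lambda2^{\sigma_{h-1}}$. Then
$$\sigma_h\le\gamma\Lambda(r+1-h)\le\gamma b\qquad(1\le h\le r).$$
This is clear for $h=1$. For the induction step put $z=\Lambda(r+1-h)\ge\Lambda(r)$, and note that $\sigma_{h+1}\le\gamma z2^{\gamma z}\le\gamma2^z=\gamma\Lambda(r-h)$.

*The schedule.* Start with $(t_0,h_0)=(0,0)$ and put
$$(t_i,h_i)=\begin{cases}(t_{i-1}+1,\ h_{i-1}+1)&\text{if }h_{i-1}<r,\\ (t_{i-1}+2,\ 1)&\text{if }h_{i-1}=r.\end{cases}$$
Since $d-1<qr$, we have $t_d=d+\lfloor(d-1)/r\rfloor\le k-1$.

Let $G_i$ be the event that, after round $i$, the chain cell of table $t_i$ has at most $\sigma_{h_i}$ probed bits and every later chain cell has at most $\sigma_1$. The event $G_0$ is certain. We bound the probability that $G_{i-1}$ holds and $G_i$ fails at a given table $j\ge t_i$. Write $t=t_{i-1}$.

- Suppose $j\ge t+2$. The columns of table $j$ with more than $\sigma_1=D\lambda$ probed bits after round $i$ form a set of size at most $m/D$, determined by $\mathcal F_{i-1,t}$. Lemma 7.1 bounds the probability by $1/(20k^2)+m^{-0.39}$.
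- Suppose $j=t_i=t+1$. Condition on a value of $\mathcal F_{i-1,t}$ compatible with $G_{i-1}$. Then $a_j$ is uniform on a cube of codimension at most $\sigma_{h_{i-1}}$. The expected number of probed bits of $(j,a_j)$ after round $i$ is thus at most $\lambda2^{\sigma_{h_{i-1}}}=\sigma_{h_i}/D$. Markov's inequality bounds the probability by $1/D\le1/(20k^2)$.

There are fewer than $k^2$ pairs $(i,j)$, so $\Pr[G_d]\ge9/10$. On $G_d$ the last chain cell is light when the strategy halts.

*The error.* Condition on all the answers and on $a_0,\dots,a_{k-1}$. Let $p$ be the conditional probability that the last chain cell is $0$, so that $\mathbb Ep=1/2$. If a $1$ has been seen in that cell, then $p=0$. If $n$ of its bits have been probed and all are $0$, then $1-p=(1-n/b)p$. So whenever the cell is light, the conditional error is at least $\min\{p,1-p\}\ge0.99p$. The total error is at least $0.99\,(1/2-1/10)>1/3$. ∎

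## 8. Related work

**Rounds and queries.** The language $L_k$, its exact cost in whole cells, and the device of an adversary holding a complete input and a frontier are taken from Huseynzade [1]. Charging between one and $b$ bits per cell turns that result into bounds on $\mathrm{bits}_d(L_k)$ that are a factor $\log m$ apart. Canonne and Gur [2] use pointer chasing to separate consecutive numbers of rounds. Carolan, Gilani and Vempati [8] determine, up to a logarithmic factor, the rounds needed to chase pointers in one array with a given number of bit probes per round. The behaviour described here lies inside such logarithmic gaps. We know of no earlier determination of the bit cost at every depth.

**One missing round in communication.** Revealing the chain on a schedule, as in Section 7, is a standard method in round lower bounds; see Nisan and Wigderson [9]. For two-party $k$-step pointer chasing with $k$ messages and the wrong player starting, Damm, Jukna and Sgall [3] gave a protocol with $O(m\log^{(k-1)}m)$ bits for fixed $k$. Each block of our upper bound adapts their idea. Ponzio, Radhakrishnan and Venkatesh [4] proved a matching lower bound. By the usual simulation, their theorem gives the order of growth at $d=k-1$, for fixed $k$, for the variant of our problem that outputs the whole last pointer. Brody [5] obtained the bound $(1-o(1))m\log^{(k-1)}m$ for the longest message in myopic one-way multiparty protocols. These results do not give the curve for other $d$.

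**Many missing rounds in communication.** For a one-bit output, [4] shows that the two-party cost changes from linear to superlinear at about $k/2$ rounds. Our threshold is a different one, between $O(m\log\log m)$ and $\Omega(m\log m)$. Radhakrishnan, Reddy and Venkat [6] prove $\Omega(m\log m)$ bounds for two rounds. They also give a protocol with $O(km\log\log m)$ bits and about $k/3$ rounds, the closest precedent for our upper bound at $\rho=2$. That protocol shows that our lower bound at $d=k/2$ cannot, for large $k$, come from the standard two-party problem. For permutations, Zhang [7] reduces the rounds to $O(\sqrt k)$, and records $\Omega(m\log m)$ communication bounds for more rounds as open. Our lower bounds use a feature specific to probes: what is known about a cell is a cube, and there are few wide cubes.

## 9. Directions

- *The leading constant below $k/2$.* For fixed $d\le k/2$, does $\mathrm{bits}_d(L_k)/(m\log m)$ converge, and to what? Appendix A shows that the answer is not always $k-2d+1$.
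- *Randomisation for long chains.* Can the dependence on $k$ in Theorem 4.3 be made tight? Random tables merge paths, so another distribution may be needed.
- *Other encodings.* If each table may be stored in an arbitrary redundant encoding, chosen separately for each table, does the threshold remain at $k/2$?

## Appendix A. The leading constant below $k/2$

For $d\le k/2$, the leading term $(k-2d+1)mb$ of $F$ credits each round with saving two tables. After enough preparation, a round can save any prescribed number.

**Proposition A.1.** *For every integer $g\ge1$ there is $w\ge4g$ such that, for all $n\ge1$ and $b\ge2$, with $k=nw+1$ and $d=n+w+1$,*
$$\mathrm{bits}_d(L_k)\le(k-1-gn)\,mb+2km+b.$$

Take $g=3$ and $n>2w$. Then $d\le k/2$ and $F\ge(k-1-2n-2w)mb$, which proves Remark 4.4.

*Proof.* Put $T=4g$, $T'=2g\cdot4^T$ and $w=T+T'$. Divide tables $1,\dots,k-1$ into $n$ windows of $w$ tables. Round 1 reads cell $(0,0)$ and the first two bits of every cell. To *complete* a cell is to read its other bits.

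The next $w$ rounds prepare all windows in parallel, one table per round. Let $f_1,\dots,f_w$ be the tables of a window, and let $E_1$ and $O_1$ be the sets of even and odd columns.

- For $i\le T$, divide $[m]$ into quarters by the first two bits. Choose a quarter $Y$ into which $f_i$ maps at most $|O_i|/4$ columns of $O_i$; round 1 has revealed enough to do so. Complete the cells of these columns and those of $E_i$. Put $E_{i+1}=f_i(E_i)$ and $O_{i+1}=([m]\setminus Y)\cup(f_i(O_i)\cap Y)$.
- For $i>T$, complete the cells of $O_i$ and put $O_{i+1}=f_i(O_i)$.

In each of the first $T$ tables at most $m/2+m/4$ cells are completed. Together these tables therefore have at least $gm$ incomplete cells. For $i\le T$ we also have $m-|O_{i+1}|\ge(m-|O_i|)/4$, and afterwards $|O_i|$ does not increase. So each of the last $T'$ tables has at least $m/(2\cdot4^T)$ incomplete cells, again at least $gm$ in total.

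The last $n$ rounds cross the windows in order, so the column at which the chain enters a window is known when its round begins. If that column is even, the chain passes through the sets $E_i$, and its cells in the first $T$ tables are already complete. We complete the last $T'$ tables. If it is odd, the chain passes through the sets $O_i$, and its cells in the last $T'$ tables are already complete. We complete the first $T$ tables.

In both cases one round determines the pointer leaving the window, and at least $gm$ cells of the window are never completed. Summing over the windows and adding round 1 gives the bound. ∎

## References

1. R. Huseynzade, An exact rounds-versus-queries trade-off for pointer chasing, machine-checked in Lean 4, arXiv:2510.08577.
2. C. L. Canonne, T. Gur, An adaptivity hierarchy theorem for property testing, *Computational Complexity* 27 (2018).
3. C. Damm, S. Jukna, J. Sgall, Some bounds on multiparty communication complexity of pointer jumping, *Computational Complexity* 7 (1998) 109–127.
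4. S. J. Ponzio, J. Radhakrishnan, S. Venkatesh, The communication complexity of pointer chasing, *Journal of Computer and System Sciences* 62 (2001) 323–355.
5. J. Brody, The maximum communication complexity of multi-party pointer jumping, *CCC 2009*, 379–386.
6. J. Radhakrishnan, C. Reddy, R. Venkat, Optimal two-round communication lower bound for graph connectivity via pointer chasing, *ITCS 2026*, LIPIcs 362, article 110.
7. Z. Zhang, Settling nondeterministic communication complexity of graph connectivity, arXiv:2610.32346.
8. J. Carolan, A. S. Gilani, M. Vempati, Quantum advantage and lower bounds in parallel query complexity, arXiv:2410.02665.
9. N. Nisan, A. Wigderson, Rounds in communication complexity revisited, *SIAM Journal on Computing* 22 (1993) 211–219.
10. W. Hoeffding, Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association* 58 (1963) 13–30.
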